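\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\def\E{\mathbb{E}} \def\Pr{\mathbb{P}} \def\W{\mathbb{W}} \def\R{\mathbb{R}}
\def\KL{\mathrm{KL}} \def\SE{\mathrm{SE}} \def\N{\mathsf{N}} \def\cE{\mathcal{E}}
\def\1{\mathbf{1}} \def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{How Fast Does Sorted Matching Gaussianize a Distribution: An Entropic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussianization carries a distribution on $\R^d$ to the standard normal by repeatedly drawing a random basis and matching each coordinate to the Gaussian quantiles. The iteration has long been known to converge. Its speed, however, has been analyzed essentially only for Gaussian and elliptical inputs, and experiments suggest a depth linear in $d$. We determine the speed for general inputs in every dimension $d\ge4$. For square-summable step sizes with sum $t$, the worst-case Wasserstein error of a randomly selected iterate is $\Theta(\sqrt d\,t^{-1/(d-1)})$ with universal constants, and the best iterate does no better. For the classical full-step iteration, the worst-case number of layers needed for error $\eps\sqrt d$ is $(1/\eps)^{\Theta(d)}$. Linear depth fails even for a well-conditioned log-concave product measure, which keeps $99\%$ of its loss after $2^d$ layers. The upper bounds follow from a sharp inequality between the Wasserstein distance and the average relative entropy of one-dimensional slices. The lower bounds show that parity structure, which slices barely detect, survives the exact nonlinear dynamics.
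\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ransporting} data to a Gaussian is the basic task of a normalizing flow. In one dimension, sorting solves it. In higher dimensions, Gaussianization alternates rotations with coordinate-wise sorting \cite{friedman,chen,laparra}, and so builds a deep flow without backpropagation. The same iteration is known as iterative distribution transfer \cite{pitie} and, when damped by step sizes, as slice-matching \cite{li,thurin}.

The classical guarantees are qualitative \cite{chen,pitie,bonnotte,meng}. Draxler et al.\ \cite{draxler} showed that the required depth scales linearly with the dimension for Gaussian inputs. They observed similar scaling on other data, for which the theory remained open. Thurin et al.\ \cite{thurin} obtained rates for the damped scheme within Gaussian and elliptical families, where every update is linear. For general inputs, the optimal rate and its dependence on the dimension have remained unknown.

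We are drawn to this question by the sorted matching in the work of Dong et al.\ \cite{dong} on domain generalization. They align distributions by slicing and sorting, and they measure what remains by individual information terms whose sum is at most one joint term. A parity example in their paper shows that all individual terms can vanish while the joint term does not. Both observations have analogues when slices take the place of domains. The first resembles the classical budget for the relative entropies of the slices, and keeping these entropies, instead of passing to a sliced Wasserstein distance, yields the optimal exponent. The second resembles our worst-case input. Our contributions are the following:
\begin{itemize}
\item \textbf{A rate for all inputs}: We bound the Wasserstein distance to the Gaussian by the $(d-1)$-th root of the average slice entropy. This gives a rate for every input of finite relative entropy and every step-size schedule.
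\item \textbf{A matching lower bound}: For square-summable steps, this rate is optimal up to a universal constant, jointly in the dimension and the number of layers.
\item \textbf{Exponential depth}: We prove a stability theorem for the full-step iteration, and deduce that its worst-case depth is $(1/\eps)^{\Theta(d)}$. Here the constant in the exponent is determined only within a factor of three.
\end{itemize}

\section{Problem Setting}\label{sec:setting}
Let $\gamma$ and $\gamma_1$ be the standard Gaussian measures on $\R^d$ and $\R$, and let $\varphi$ and $\Phi$ be the density and distribution function of $\gamma_1$. For $X\sim\rho$ and a unit vector $\theta$, the slice $\rho^\theta$ is the law of $\ip\theta X$. We write $\E_\theta$ for the uniform average over the sphere, and $\W_p$ for the Wasserstein distance of order $p$. The letters $c,C$ denote positive universal constants that may change between lines.

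If a real random variable $U$ has a continuous distribution function $F_U$, its sorted match is $\N(U)=\Phi^{-1}(F_U(U))\sim\gamma_1$. Start from a source $X_0\sim\rho_0$. Layer $j$ draws a fresh uniformly random orthonormal basis $\theta_{j,1},\dots,\theta_{j,d}$ and sets
\begin{equation}\label{eq:scheme}
X_{j+1}=X_j-\lambda_j\sum_{i=1}^d\big(\ip{\theta_{j,i}}{X_j}-\N(\ip{\theta_{j,i}}{X_j})\big)\theta_{j,i}.
\end{equation}
The laws $\rho_j$ of $X_j$, and the maps $\N$, are taken conditionally on the bases. The $d$ updates in a layer do not affect one another's slices, so they can also be performed one at a time. Classical Gaussianization uses full steps, $\lambda_j=1$.

\textbf{Main Assumptions.} Throughout, $d\ge4$, and we impose two conditions:
\begin{assumption}
The source satisfies $H:=\KL(\rho_0\|\gamma)/d<\infty$.
\end{assumption}
\begin{assumption}
The steps $\lambda_j\in(0,1]$ are deterministic. We write $t_k=\sum_{j<k}\lambda_j$ and $v_k=\sum_{j<k}\lambda_j^2$.
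\end{assumption}

\textbf{Worst-case Error.} As is usual for stochastic nonconvex methods, we evaluate a randomly selected iterate. Let $J_k\in\{0,\dots,k-1\}$ be independent of the bases, with $\Pr(J_k=j)=\lambda_j/t_k$. Distances are divided by $\sqrt d$, the typical norm of a Gaussian vector.
\begin{problem}[Rate of Gaussianization]\label{prb}
Determine the order of
\[
\mathcal R_k=\sup_{\rho_0:\,H\le1}\ \E\,\W_1(\rho_{J_k},\gamma)/\sqrt d,
\]
and decide whether polynomially many layers in $d$ suffice to reach a fixed accuracy.
\end{problem}

\section{Convergence Analysis}\label{sec:upper}
We measure the discrepancy visible in the slices in two ways:
\[
\SE(\rho)=\E_\theta\,\KL(\rho^\theta\|\gamma_1)\ \ \text{(slice entropy)},\qquad
\cE(\rho)=d\,\E_\theta\,\W_2^2(\rho^\theta,\gamma_1)\ \ \text{(slice energy)}.
\]
The entropy drives the upper bound. The energy returns in Section \ref{sec:lower}.

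\subsection{Decomposing the Relative Entropy}
The relative entropy of $\rho$ is the sum of the relative entropies of its coordinates and their total correlation. Coordinate-wise maps cannot increase the total correlation, so each layer pays for the slice entropy it removes out of one finite budget. This is classical for full steps \cite{chen,pitie}, and extends to damped steps by convexity.
\begin{proposition}\label{prop:budget}
A step of size $\lambda$ along $\theta$ decreases $\KL(\rho\|\gamma)$ by at least $\lambda\KL(\rho^\theta\|\gamma_1)$. Consequently,
\[
\E\sum_{j\ge0}\lambda_j\,\SE(\rho_j)\le H.
\]
\end{proposition}

\subsection{From Slices to the Joint Distribution}
The main step is to convert slice entropy into a distance on $\R^d$.
\begin{theorem}\label{thm:ineq}
Every probability measure $\rho$ on $\R^d$ satisfies
\[
\W_1(\rho,\gamma)\le C\sqrt d\,\big(\SE(\rho)^{1/(d-1)}+\SE(\rho)^{1/2}\big).
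\]
\end{theorem}
The exponent has a geometric meaning. A feature of size $\eps$ is visible only from directions in a cap of radius about $\eps$, and that cap has measure about $\eps^{d-1}$. No regularity of $\rho$ is assumed. This is essential, because we have no control on the smoothness of the iterates.

\subsection{The Rate for General Sources}
\begin{theorem}\label{thm:upper}
For every source and every schedule,
\[
\E\,\W_1(\rho_{J_k},\gamma)\le C\sqrt d\,\big((H/t_k)^{1/(d-1)}+(H/t_k)^{1/2}\big).
\]
Moreover, for every $\eps\in(0,1]$,
\[
\E\sum_{j\ge0}\lambda_j\,\1\{\W_1(\rho_j,\gamma)>\eps\sqrt d\}\le H\,(C/\eps)^{d-1}.
\]
\end{theorem}
For full steps, the second inequality counts all inaccurate layers of the infinite run. In particular, it bounds the expected index of the first accurate layer.
\begin{mdframed}
In expectation, at most $H(C/\eps)^{d-1}$ layers of full-step Gaussianization have error above $\eps\sqrt d$.
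\end{mdframed}

\section{Sources That Resist Matching}\label{sec:lower}
\subsection{A Parity Source}
For a frequency $\omega$ and a binary linear code $\mathcal C\subseteq\mathbb F_2^d$, consider the source proportional to $h\gamma$, where
\begin{equation}\label{eq:source}
h(x)=\frac1{|\mathcal C|}\sum_{b\in\mathcal C}\prod_{i=1}^d\Big(1+\tfrac12(-1)^{b_i}\cos\omega x_i\Big)
=\sum_{S\in\mathcal C^\perp}2^{-|S|}\prod_{i\in S}\cos\omega x_i .
\end{equation}
It is a mixture of product distributions, one for each codeword. Every component oscillates in all coordinates, but after mixing only the parities in $\mathcal C^\perp$ survive. We choose the code so that all of these are long.
\begin{proposition}\label{prop:source}
Let $\eps\in(0,1/64]$ and $\omega=1/(16\eps)$. For a suitable code, the source $\pi_\eps\propto h\gamma$ satisfies $H\le1$ and
\[
\W_1(\pi_\eps,\gamma)\ge2\eps\sqrt d,\qquad \SE(\pi_\eps)\le(C\eps)^{d-1},\qquad \cE(\pi_\eps)\le\eps^2(C\eps)^{d-1}.
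\]
\end{proposition}
Thus Theorem \ref{thm:ineq} is sharp up to its constant when $\SE\le1$. The last bound also explains why entropy is the right quantity. Knowing only that $\cE=O(1/t)$, one cannot deduce an error smaller than order $t^{-1/(d+1)}$.

\subsection{Damped Steps}
\begin{theorem}\label{thm:damped}
For every schedule and every $k$, there is a source with a smooth positive density and $H\le1$ such that, with probability at least $0.9$,
\[
\min_{j\le k}\W_1(\rho_j,\gamma)\ge c\sqrt d\,\big(e^{v_k}(1+t_k)\big)^{-1/(d-1)}.
\]
\end{theorem}
Combining this with Theorem \ref{thm:upper} answers Problem \ref{prb} for damped steps.
\begin{corollary}
If $t_k\ge1$ and $v_k\le d$, then $c\,t_k^{-1/(d-1)}\le\mathcal R_k\le C\,t_k^{-1/(d-1)}$.
\end{corollary}
For any other square-summable schedule, the same holds with $c$ depending only on $\sum_j\lambda_j^2$. For example, $\lambda_j=(j+1)^{-a}$ with $1/2<a<1$ gives the exact order $k^{-(1-a)/(d-1)}$.

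\subsection{Full Steps}
Theorem \ref{thm:damped} says little when $v_k=k$. The difficulty is that a full step may double the distance traveled so far, so that tiny initial discrepancies could grow exponentially. We rule this out.
\begin{proposition}[Informal]\label{prop:stable}
Suppose the directions used are well separated from one another, and the source is almost Gaussian along each of them. Then full-step Gaussianization leaves the source almost unchanged.
\end{proposition}
The formal statement is in Appendix \ref{app:lower}. Its proof controls the total displacement in $L^2$. Sorting can enlarge this displacement only where it stretches a slice. In the bulk of the slice, the entropy budget makes such regions small. In the tails, separation ensures that almost no point is moved substantially twice.
\begin{theorem}\label{thm:full}
For every $\beta<1/3$ there is $\eps_0>0$, independent of $d$, with the following property. Let $\eps\le\eps_0$, and run full steps from $\pi_\eps$. With probability at least $0.9$,
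\[
\W_1(\rho_j,\gamma)>\eps\sqrt d\quad\text{for all }j\le\eps^{-\beta(d-1)}.
\]
\end{theorem}
\begin{mdframed}
In the worst case, full-step Gaussianization needs $(1/\eps)^{\Theta(d)}$ layers.
\end{mdframed}
The slowdown does not require a complicated source. The next one can be Gaussianized by a single layer in the coordinate basis.
\begin{theorem}\label{thm:logconcave}
There is a product measure $\rho_0\propto e^{-f}$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $\KL(\rho_0\|\gamma)\ge c/d^2$ such that, under full steps and with probability at least $0.9$,
\[
\KL(\rho_{2^d}\|\gamma)\ge0.99\,\KL(\rho_0\|\gamma).
\]
\end{theorem}
Hence the linear scaling found for Gaussian inputs in \cite{draxler} does not extend to well-conditioned log-concave inputs.

\section{Related Works}
Earlier results concern the iteration itself, the comparison of slices with joint distributions, or distributions that hide from projections.

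\textbf{Iterative Matching.} The entropy argument goes back to projection pursuit \cite{huber,friedman}, and underlies the convergence results of \cite{chen,pitie,laparra,bonnotte,meng}. Li and Moosm\"uller \cite{li} prove almost sure convergence for square-summable steps under additional assumptions on the iterates. The quantitative results closest to ours are \cite{draxler,thurin}, discussed above, and \cite{cozzi}. The latter proves $\cE=O(1/t)$ for the continuous-time flow toward $\gamma$. The energy recursion in our proof of Theorem \ref{thm:damped} is the usual descent inequality for this objective \cite{li,thurin}. We use it to limit movement rather than to certify progress.

\textbf{Sliced Comparisons.} H\"older comparisons between Wasserstein distances and their sliced versions are developed in \cite{bonnotte,carlier,niles,zighem}. We borrow from this literature the combination of Radon inversion with smoothing at many scales. Theorem \ref{thm:ineq} differs in its entropic right-hand side, which permits a better exponent. The exponent $1/(d-1)$ is also familiar from linear approximation by ridge functions \cite{maiorov}.

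\textbf{Hidden Structure.} Our sources are related to the constructions of \cite{dks,clwe} and to the parity example of \cite{dong}. Statistical query lower bounds allow adversarial rounding of the answers, so they do not cover an iteration that uses exact marginals. Proposition \ref{prop:stable} treats exact marginals. It resembles local stability results for nonconvex alternating projections \cite{lewis}, with the entropy budget in place of geometric regularity.

\section{Conclusion}
Accounting for sorted matching in relative entropy determines the worst-case rate of damped Gaussianization, and shows that the full-step method needs exponential depth. Two refinements remain open. Our upper bound concerns a random iterate or the number of inaccurate layers, rather than a prescribed last iterate. For exact full steps, the exponent of $1/\eps$ is located only between $(d-1)/3$ and $d-1$. Appendix \ref{app:discuss} shows that it equals $d-1$ when negligible updates are skipped.

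\appendices
\section{Prerequisite Definitions and Lemmas}
For a random variable or vector, $\|\cdot\|$ is the $L^2$ norm over $X_0$ with the bases held fixed. We use the Donsker--Varadhan inequality $\E_P f\le\KL(P\|Q)+\log\E_Qe^f$, the comparison $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)\le\chi^2(p\|q)$, and the following known facts.

\begin{lemma}\label{lm:known}
For square-integrable laws on $\R$:
\begin{enumerate}
\item Two nondecreasing functions of one random variable form an optimal coupling for $\W_2$ \cite{villani}.
\item The relative entropy of $(1-\lambda)U+\lambda\N(U)$ with respect to $\gamma_1$ is convex in $\lambda\in[0,1]$ \cite{mccann}.
\item $\W_2^2(\mu,\gamma_1)\le2\KL(\mu\|\gamma_1)$ \cite{talagrand}.
\item If $g\in L^2(\gamma_1)$ is a probability density with orthonormal Hermite coefficients $g_j$, then $\W_2(g\gamma_1,\gamma_1)\le2\|g\|_{-1}$, where $\|g\|_{-1}^2=\sum_{j\ge1}|g_j|^2/j$ \cite{peyre}.
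\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:cap}
Let $s$ be the sine of the angle between a uniform direction and a fixed line. For $\alpha,L>0$, we have $\Pr(s\le\alpha)\le\alpha^{d-1}$ and $\E e^{-L^2s^2/2}\le(\sqrt d/L)^{d-1}$.
\end{lemma}
\begin{proof}
Put $a=(d-1)/2$. The law of $s^2$ is $\mathrm{Beta}(a,1/2)$. It has an increasing density ratio with respect to $\mathrm{Beta}(a,1)$, and so dominates that law stochastically. This proves the first claim. The expectation is therefore at most $\int_0^\infty e^{-u}(2u/L^2)^a\,du\le(2a/L^2)^a$, since $\Gamma(a+1)\le a^a$.
\end{proof}

\begin{lemma}\label{lm:trig}
Let $h(x)=1+\sum_{\xi\ne0}c_\xi e^{i\ip\xi x}$ be a positive trigonometric polynomial with $c_\xi\ge0$, $\sum c_\xi\le A$, and $\Omega\le|\xi|\le\Omega'$ for all its nonzero frequencies. Let $\rho\propto h\gamma$ and $h_\theta=d\rho^\theta/d\gamma_1$. Then
\[
\SE(\rho)\le A^2(\sqrt d/\Omega)^{d-1},\qquad \cE(\rho)\le8A^2(\sqrt d/\Omega)^{d+1}.
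\]
If $\sin\angle(\theta,\xi)\ge\alpha$ for all these frequencies, then everywhere on $\R$,
\[
|h_\theta-1|\le2Ae^{-\Omega^2\alpha^2/2},\qquad |h_\theta'|\le A\Omega'e^{-\Omega^2\alpha^2/2}.
\]
\end{lemma}
\begin{proof}
The normalizer $z=1+\sum c_\xi e^{-|\xi|^2/2}$ is at least $1$. With $p=\ip\xi\theta$ and $y^2=|\xi|^2-p^2$, integration over $\theta^\perp$ gives
\[
h_\theta(t)-1=z^{-1}\sum_{\xi\ne0}c_\xi\,e^{-y^2/2}\big(e^{ipt}-e^{-p^2/2}\big).
\]
The pointwise bounds follow. The Hermite coefficients of $e^{ipt}$ have squared moduli $e^{-p^2}p^{2j}/j!$. So the bracket has $L^2(\gamma_1)$ norm at most $1$, and squared $\|\cdot\|_{-1}$ norm at most
\[
\min(1,2/p^2)\le(2+y^2)/|\xi|^2\le2e^{y^2/2}/|\xi|^2.
\]
Now apply Minkowski's inequality to the sum over $\xi$, and bound $\E_\theta e^{-y^2/2}$ by Lemma \ref{lm:cap}. The two claims follow from $\KL\le\chi^2$ and Lemma \ref{lm:known}(4).
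\end{proof}

The next two lemmas describe one sorting step. Let $Z,V\sim\gamma_1$ have any joint law. Put $D=Z-V$, let $I$ be the interval between $Z$ and $V$, and define
\[
q(t)=\Pr(t\in I),\qquad w(t)=\E\big[|D|\,\1\{t\in I\}\big].
\]
Note that $\int w=\|D\|^2$.

\begin{lemma}\label{lm:cross}
The function $q$ is Lipschitz, and
\[
|q'|\le2\varphi,\qquad q(t)\le\min(\sqrt{2\pi},2/|t|)\,\varphi(t),\qquad \int q^2/\varphi\le4\|D\|^2.
\]
\end{lemma}
\begin{proof}
The laws of $\min(Z,V)$ and $\max(Z,V)$ sum to $2\gamma_1$, so each has density at most $2\varphi$. The function $q$ is the difference of their distribution functions. This gives the first bound, and also $q(t)\le2\Phi(-|t|)$, which implies the second.

For $t\ge0$, the maximum has density at most $2\varphi(t)$ on $(t,\infty)$. Hence
\[
w(t)\ge\E\big[(\max(Z,V)-t)\1\{t\in I\}\big]\ge q(t)^2/(4\varphi(t)).
\]
The case $t<0$ is symmetric. Integrating gives the third bound.
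\end{proof}

\begin{lemma}\label{lm:sort}
Let $U$ have an almost everywhere positive density and $\Delta=\KL(\mathrm{law}(U)\|\gamma_1)<\infty$. Let $Z=\N(U)$, and write $U=Z+m(Z)$. Then $m$ is locally absolutely continuous, $m'>-1$ almost everywhere, and
\begin{equation}\label{eq:slope}
\int\min(m'^2,|m'|)\,\varphi\le4\Delta,\qquad \int(m')_-^2\,\varphi\le2\Delta .
\end{equation}
For any $V\sim\gamma_1$, any $s\ge\max(\|m(Z)\|,\|D\|)$ and any $\kappa>0$,
\begin{align}
\E|m(Z)-m(V)|&\le4\kappa\Delta+17s^2/\kappa,\label{eq:osc}\\
-\E[m(Z)D]&\le\int(m')_-\,w.\label{eq:expand}
\end{align}
\end{lemma}
\begin{proof}
The map $t+m(t)=F_U^{-1}(\Phi(t))$ is increasing and locally absolutely continuous, because $F_U'>0$ almost everywhere. A change of variables and Gaussian integration by parts give, as in \cite{talagrand},
\[
\Delta=\int\big(m^2/2+m'-\log(1+m')\big)\varphi.
\]
The function $y-\log(1+y)$ is at least $\frac14\min(y^2,|y|)$, and at least $y^2/2$ for $y\le0$. This proves \eqref{eq:slope}.

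The left side of \eqref{eq:osc} is at most $\int|m'|q$. Write $q=\min(q,\kappa\varphi)+\tilde q$. For $x\ge0$,
\[
|y|\min(x,\kappa)\le\kappa\min(y^2,|y|)+x^2/(4\kappa).
\]
Taking $x=q/\varphi$ shows that the first part contributes at most $4\kappa\Delta+s^2/\kappa$.

The function $\tilde q$ vanishes outside $S=\{q>\kappa\varphi\}$. By Lemma \ref{lm:cross}, we have $S\subseteq[-2/\kappa,2/\kappa]$, $\gamma_1(S)\le4s^2/\kappa^2$, $\int_Sq\le4s^2/\kappa$, and $|\tilde q'|\le4\varphi\1_S$ almost everywhere. Since $|m'|\le m'+2$, integration by parts and Cauchy--Schwarz give
\[
\int|m'|\tilde q\le-\int m\tilde q'+2\int_Sq\le4s\cdot\frac{2s}\kappa+\frac{8s^2}\kappa .
\]
This proves \eqref{eq:osc}.

Finally, let $M$ be a primitive of $m$. Monotonicity of $t+m(t)$ gives $|M(t)|\le C_m(1+t^2+m(t)^2)$ for a constant $C_m$, so $\E M(V)=\E M(Z)$ is finite. Taylor's formula then yields
\[
\E[m(Z)D]=\E\big[M(V)-M(Z)-m(Z)(V-Z)\big]=\E\int_I|V-t|\,m'(t)\,dt,
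\]
which implies \eqref{eq:expand}.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:upper}}
\subsection{Proof of Proposition \ref{prop:budget}}
\begin{proof}
Split $X\sim\rho$ into $U=\ip\theta X$ and its orthogonal component $X^\perp$. Then $\KL(\rho\|\gamma)$ is the sum of the mutual information $I(U;X^\perp)$ and the relative entropies of $U$ and $X^\perp$ with respect to standard Gaussians. A step replaces $U$ by a function of $U$. It does not increase the mutual information, and it leaves the term for $X^\perp$ unchanged. By Lemma \ref{lm:known}(2), the term for $U$ drops to at most $1-\lambda$ times its value.

Each direction of layer $j$ is uniform given the earlier layers. The conditional expected decrease in that layer is therefore at least $\lambda_jd\,\SE(\rho_j)$. Sum over $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq}}
\begin{proof}
Put $\delta=\SE(\rho)$ and $\eps=\delta^{1/(d-1)}$. We may assume $0<\delta<\infty$, since $\delta=0$ forces $\rho=\gamma$. Let $g_s=N(0,s^2I)$, and let $f_s$ be the density of $(\rho-\gamma)*g_s$.

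\emph{Step 1: tails.} Let $0\le s\le1$, $r\ge1$, and let $\mu$ be $\rho*g_s$ or $\gamma*g_s$. By data processing, $\E_\theta\KL(\mu^\theta\|N(0,1+s^2))\le\delta$. Apply the Donsker--Varadhan inequality to $\chi(t)=\frac{t^2}8\1\{|t|>r/2\}$ to get
\[
\E_\theta\int\chi\,d\mu^\theta\le\delta+Ce^{-r^2/32}.
\]
The Paley--Zygmund inequality gives $|\ip\theta x|>|x|/(2\sqrt d)$ with probability at least $3/16$. Thus $\E_\theta\chi(\ip\theta x)\ge c|x|^2/d$ whenever $|x|>r\sqrt d$, and so
\begin{equation}\label{eq:tail}
\int_{|x|>r\sqrt d}\frac{|x|^2}d\,d\mu\le C\big(\delta+e^{-r^2/32}\big).
\end{equation}
Taking $s=0$ and $r=1$ shows that $\W_1(\rho,\gamma)\le C\sqrt{d(1+\delta)}$. This proves the theorem when $\eps$ exceeds any fixed universal constant.

\emph{Step 2: the bulk.} Let $p_\theta$ be the density of $\rho^\theta$, which exists for almost every $\theta$. Decompose
\[
p_\theta-\varphi=a_\theta+b_\theta,\qquad a_\theta=2\sqrt\varphi\,(\sqrt{p_\theta}-\sqrt\varphi),\qquad b_\theta=(\sqrt{p_\theta}-\sqrt\varphi)^2.
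\]
Then $\E_\theta\|a_\theta\|_{L^2}^2\le2\delta$ and $\E_\theta\|b_\theta\|_{L^1}\le\delta$. Fourier inversion in polar coordinates gives
\[
f_s(x)=\beta_d\,\E_\theta\int_\R|t|^{d-1}e^{-s^2t^2/2}\big(\hat a_\theta(t)+\hat b_\theta(t)\big)e^{it\ip\theta x}\,dt=:f^a_s(x)+f^b_s(x),
\]
where $\beta_d=|\mathbb S^{d-1}|/(2(2\pi)^d)\le(C/\sqrt d)^d$.

Since $a_{-\theta}(t)=a_\theta(-t)$, the value $\hat a_\theta(t)$ depends only on $t\theta$. Plancherel's theorem and $|t|^{d-1}e^{-s^2t^2}\le(\sqrt d/s)^{d-1}$ then give
\[
\|f_s^a\|_{L^2}^2=\beta_d\,\E_\theta\int|t|^{d-1}e^{-s^2t^2}|\hat a_\theta(t)|^2\,dt\le C^d\delta s^{1-d}.
\]

For the other part, $f_s^b(x)=\beta_d\,\E_\theta(K_s*b_\theta)(\ip\theta x)$, where $K_s(y)=\int|t|^{d-1}e^{-s^2t^2/2}e^{ity}dt$. Put $u(t)=|t|^{d-1}e^{-t^2/2}$. Scaling, Cauchy--Schwarz with weight $1+y^2$, and Plancherel yield
\[
\|K_s\|_{L^1}=s^{1-d}\|K_1\|_{L^1}\le Cs^{1-d}\big(\|u\|_{L^2}+\|u'\|_{L^2}\big)\le s^{1-d}(C\sqrt d)^d.
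\]
For $r\ge1$, the ball of radius $r\sqrt d$ and all its hyperplane sections have volume at most $(Cr)^d$. Use Cauchy--Schwarz for $f_s^a$, and integrate $f_s^b$ section by section. For $s\ge\eps$ we have $\delta s^{1-d}=(\eps/s)^{d-1}\le1$, so with a universal $C_1$,
\begin{equation}\label{eq:bulk}
\int_{|x|\le r\sqrt d}|f_s|\le(C_1r)^d(\eps/s)^{(d-1)/2}.
\end{equation}

\emph{Step 3: summing over scales.} Choose a universal $C_2\ge1$ such that $2C_1^d\le C_2^{(d-1)/2}$ for all $d\ge4$, and set $s_j=2^jC_2\eps$. By Step 1 we may assume $s_0\le1$. Let $J$ satisfy $1/2<s_J\le1$, and put $T_j=\int(1+|x|/\sqrt d)|f_{s_j}|$. Apply \eqref{eq:tail} and \eqref{eq:bulk} with $r=2^{j/20}$. For $j\le J$ and $d\ge4$,
\[
T_j\le2^{j(d+1)/20-j(d-1)/2}+C\big(\delta+e^{-2^{j/10}/32}\big)\le C\big(2^{-5j/4}+\delta\big).
\]
Let $F$ be $1$-Lipschitz with $F(0)=0$. Then $|F-F*g_s|\le s\sqrt d$, and
\[
F=(F-F*g_{s_0})+\sum_{j<J}(F-F*g_{\sqrt3s_j})*g_{s_j}+F*g_{s_J}.
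\]
Integrating against $\rho-\gamma$ gives
\[
\int F\,d(\rho-\gamma)\le2\sqrt d\Big(s_0+\sum_{j\le J}s_jT_j\Big)\le C\sqrt d\,(\eps+\delta).
\]
Since $\delta\le\eps$, Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Proposition \ref{prop:budget} gives $\E\,\SE(\rho_{J_k})\le H/t_k$. The first claim follows from Theorem \ref{thm:ineq} and Jensen's inequality. For $\eps\le1$, Theorem \ref{thm:ineq} also shows that, with a universal $C_0\ge1$,
\begin{equation}\label{eq:visible}
\W_1(\rho,\gamma)>\eps\sqrt d\quad\Longrightarrow\quad\SE(\rho)\ge(\eps/C_0)^{d-1}.
\end{equation}
Substituting this into Proposition \ref{prop:budget} proves the second claim.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lower}}\label{app:lower}
\subsection{Proof of Proposition \ref{prop:source}}
\begin{proof}
We choose $\mathcal C$ so that $|\mathcal C|\le2^{d/128}$ and every nonzero word of $\mathcal C^\perp$ has weight at least $d/2000$. For $d\le2000$, take $\mathcal C=\{0\}$. Otherwise we use the Gilbert--Varshamov argument and let $\mathcal C$ be spanned by $\lfloor d/128\rfloor$ uniform vectors. There are at most $2^{0.0063d}$ words of weight below $d/2000$. Each nonzero one lies in $\mathcal C^\perp$ with probability $2^{-\lfloor d/128\rfloor}$, so a suitable code exists.

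By \eqref{eq:source}, the function $h$ has at most $3^d$ frequencies and satisfies the hypotheses of Lemma \ref{lm:trig} with
\begin{equation}\label{eq:params}
A=(3/2)^d,\qquad\Omega=\omega\sqrt d/45,\qquad\Omega'=\omega\sqrt d.
\end{equation}
Since $\sqrt d/\Omega=720\eps$, the bounds on $\SE$ and $\cE$ follow. Also $d\pi_\eps/d\gamma\le(3/2)^d$, so $H\le1$.

Let $F(x)=\max_{b\in\mathcal C}\sum_i(-1)^{b_i}\cos\omega x_i$, which is $\omega\sqrt d$-Lipschitz. Put $\eta=e^{-\omega^2/2}\le e^{-8}$. Under the normalized mixture component indexed by $b$, each term $(-1)^{b_i}\cos\omega x_i$ has mean at least $(1/4-\eta)/(1+\eta/2)\ge0.24$. Hence $\int F\,d\pi_\eps\ge0.24d$.

Under $\gamma$, each of the sums is $\sqrt d$-subgaussian with mean at most $\eta d$. So $\int F\,d\gamma\le\eta d+\sqrt{2d\log|\mathcal C|}\le0.11d$. Therefore $\W_1(\pi_\eps,\gamma)\ge\sqrt d/(8\omega)=2\eps\sqrt d$.
\end{proof}

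\subsection{Proof of Theorem \ref{thm:damped}}
\begin{proof}
Let $r_{j,\theta}=\ip\theta{X_j}-\N(\ip\theta{X_j})$ and $\cE_j=\cE(\rho_j)=d\,\E_\theta\|r_{j,\theta}\|^2$. Write \eqref{eq:scheme} as $X_{j+1}=X_j-\lambda_jG_j$. Given the earlier layers, the $L^2$-valued random element $G_j$ has mean $\bar G_j=d\,\E_\theta[r_{j,\theta}\theta]$, and $\|G_j\|^2$ has mean $\cE_j$.

Coupling $\ip\theta{X_{j+1}}$ with $\N(\ip\theta{X_j})$ gives
\[
\cE_{j+1}\le d\,\E_\theta\|r_{j,\theta}-\lambda_j\ip\theta{G_j}\|^2=\cE_j-2\lambda_j\ip{\bar G_j}{G_j}_{L^2}+\lambda_j^2\|G_j\|^2.
\]
Hence $\E\cE_{j+1}+2\lambda_j\E\|\bar G_j\|^2\le(1+\lambda_j^2)\E\cE_j$. Iterating this inequality and summing it, we find
\[
\sum_{j<k}\lambda_j^2\,\E\cE_j\le(e^{v_k}-1)\cE_0,\qquad 2\sum_{j<k}\lambda_j\E\|\bar G_j\|^2\le e^{v_k}\cE_0.
\]
The displacement $X_0-X_j$ is the sum of the drift $\sum_{i<j}\lambda_i\bar G_i$ and the martingale $\sum_{i<j}\lambda_i(G_i-\bar G_i)$. Apply Cauchy--Schwarz to the drift and Doob's inequality to the martingale:
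\[
\E\max_{j\le k}\|X_j-X_0\|^2\le(t_k+8)\,e^{v_k}\cE_0.
\]
Take $\rho_0=\pi_\eps$. By Markov's inequality, the displacement exceeds $\eps\sqrt d$ at some $j\le k$ with probability at most $(t_k+8)e^{v_k}(C\eps)^{d-1}$. This is at most $0.1$ for $\eps=c\,(e^{v_k}(1+t_k))^{-1/(d-1)}$ with $c$ small. On the complementary event, $\W_1(\rho_j,\gamma)\ge2\eps\sqrt d-\eps\sqrt d$ for all $j\le k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}
In this subsection, $n$ counts single directions rather than layers.

\medskip\noindent\textbf{Proposition \ref{prop:stable}} (Formal).
\emph{Let $\theta_1,\dots,\theta_N$ be unit vectors, $0<\nu\le1/100$, $\Lambda\ge\max(N,\nu^{-d})$ and $\sigma=\Lambda^{-36/\nu}$. Let $X_0\sim\rho_0=e^\psi\gamma$ with $\psi\in C^2$, and write $h_n=d\rho_0^{\theta_n}/d\gamma_1$. Assume that:}
\begin{enumerate}
\item \emph{$e^\psi$, $|\nabla\psi|$ and $\|\nabla^2\psi\|_{\mathrm{op}}$ are bounded by $\Lambda$;}
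\item \emph{$1-\ip{\theta_i}{\theta_j}^2\ge100\nu$ for all $i\ne j$;}
\item \emph{$|h_n-1|\le\sigma^2$ and $|h_n'|\le\sigma^2$ for all $n$.}
\end{enumerate}
\emph{Let $X_n$ be obtained from $X_{n-1}$ by a full step along $\theta_n$. Then for all $n\le N$, we have $\|X_n-X_0\|\le\sigma$, and the relative entropy has decreased by at most $\Lambda\sigma$.}

\begin{proof}
Note that $\Lambda\ge10^8$. Each step is a bijection that preserves Lebesgue null sets in both directions. All iterates therefore have almost everywhere positive densities, and Lemma \ref{lm:sort} applies. Put $u_n=X_n-X_0$ and
\[
U_n=\ip{\theta_n}{X_{n-1}},\quad Z_n=\N(U_n),\quad Y_n=\ip{\theta_n}{X_0},\quad V_n=\N(Y_n),\quad D_n=Z_n-V_n.
\]
Write $U_n=Z_n+m_n(Z_n)$, and let $\Delta_n$ be the relative entropy of $U_n$.

We prove $\|u_n\|^2\le n\sigma^2/\Lambda$ by induction. Suppose this holds before step $n$, so that $\|u_i\|\le\sigma$ for $i<n$. By assumption 3 and Lemma \ref{lm:known}(3), $\|Y_i-V_i\|\le2\sigma^2$. Optimality of sorted matching then gives, for $i\le n$,
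\begin{equation}\label{eq:apriori}
\|m_i(Z_i)\|\le\|U_i-V_i\|\le2\sigma,\qquad\|D_i\|\le4\sigma,\qquad\|u_n\|\le3\sigma.
\end{equation}

\emph{Step 1: little entropy is spent.} The relative entropy of $X_0$ equals $\E\psi(X_0)$, and that of $X_n$ is at least $\E\psi(X_n)$ by Donsker--Varadhan. Since $u_n=-\sum_{i\le n}m_i(Z_i)\theta_i$, Proposition \ref{prop:budget} and Taylor's formula give
\begin{equation}\label{eq:gibbs}
\sum_{i\le n}\Delta_i\le\E[\psi(X_0)-\psi(X_n)]\le\sum_{i\le n}\E\big[\ip{\theta_i}{\nabla\psi(X_0)}m_i(Z_i)\big]+\tfrac92\Lambda\sigma^2.
\end{equation}
The conditional mean of $\ip{\theta_i}{\nabla\psi(X_0)}$ given $Y_i$ is $h_i'(Y_i)/h_i(Y_i)$, which is bounded by $2\sigma^2$. As $V_i$ is a function of $Y_i$, the $i$-th summand would be at most $4\sigma^3$ with $V_i$ in place of $Z_i$.

By \eqref{eq:osc} with $s=4\sigma$ and $\kappa=1/(8\Lambda)$, this replacement changes the summand by at most $\Delta_i/2+2176\Lambda^2\sigma^2$. Absorbing the terms $\Delta_i/2$ into the left side, we obtain
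\begin{equation}\label{eq:spent}
\sum_{i\le n}\Delta_i\le\Lambda^4\sigma^2.
\end{equation}

\emph{Step 2: only tail points move appreciably.} Put $\zeta=\sigma^\nu=\Lambda^{-36}$ and $\ell=\log(1/\sigma)$, and define
\[
R_1^2=2\ell(2-4\nu),\qquad R_2^2=2\ell(2-\nu),\qquad R_3^2=2\ell(2+4\nu).
\]
We have $\nu\ell\ge1$ and $\ell\le\Lambda$. Changing any of these radii by at most $2N\zeta$ thus changes its square by less than $1$.

For $i\le n$, we claim that $|m_i|\le\zeta$ on $[-R_1,R_1]$. Otherwise, since $m_i'>-1$, we would have $|m_i|\ge\zeta/2$ on an interval of length $\zeta/2$ inside $[-R_1-\zeta,R_1+\zeta]$. This would give
\[
4\sigma^2\ge(\zeta/2)^3\varphi(R_1+\zeta)\ge\sigma^2/(34\zeta),
\]
which is false.

Say that a point is \emph{hit} at step $i$ if $|Z_i|>R_1$. A point that is not hit moves by at most $\zeta$ in that step. A point that is hit satisfies $|U_i|\ge R_1-\zeta$, because $t+m_i(t)$ is increasing.

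\emph{Step 3: the tail of the new slice has barely moved.} Let $g(t)=\mathrm{sign}(t)(|t|-R_2)_+$. We show that
\begin{equation}\label{eq:clip}
\|g(U_n)-g(Y_n)\|\le\Lambda^2\sigma\sqrt\zeta .
\end{equation}
Let $M=\max(|X_0|,|Z_1|,\dots,|Z_n|)$. We distinguish three kinds of points.

(a) \emph{Points not hit before step $n$.} Here $|U_n-Y_n|\le N\zeta$. So the difference in \eqref{eq:clip} vanishes unless $|Y_n|\ge R_2-N\zeta$. Since $h_n\le2$, this event has probability at most $4\sigma^2/\zeta$. These points contribute at most $4\Lambda^2\sigma^2\zeta$ to the squared norm.

(b) \emph{Points first hit at a step $i<n$, with $M\le R_3$.} Here $|\ip{\theta_i}{X_0}|\ge R_1-N\zeta$. The component $X^\perp$ of $X_0$ orthogonal to $\theta_i$ therefore satisfies
\[
|X^\perp|^2\le R_3^2-R_1^2+1\le17\nu\ell.
\]
Consider any $x=X^\perp+t\theta_i$ with $|t|\le R_3$, and any $j\ne i$. With $s^2=1-\ip{\theta_i}{\theta_j}^2\ge100\nu$,
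\[
|\ip{\theta_j}x|\le R_3(1-s^2/2)+s\sqrt{17\nu\ell}\le2\sqrt\ell\,(1-28\nu)<R_1-2N\zeta.
\]
This applies both to $X_0$ and to $X'=X^\perp+Z_i\theta_i$, and $X_i$ lies within $(i-1)\zeta$ of $X'$. By induction on $j=i+1,\dots,n$, the point $X_{j-1}$ stays within $N\zeta$ of $X'$, so $|U_j|<R_1-\zeta$ and step $j$ is not a hit. Thus $g(U_n)=g(Y_n)=0$, and these points contribute nothing.

(c) \emph{Points with $M>R_3$.} Each step satisfies $|X_i|^2\le|X_{i-1}|^2+Z_i^2$, so $(U_n-Y_n)^2\le4NM^2$. For $G\sim\gamma$, the inequality $y\le(4/\nu)e^{\nu y/4}$ and a Chernoff bound give
\[
\E\big[|G|^2\1\{|G|>R_3\}\big]\le\frac4\nu\Big(\frac2\nu\Big)^{d/2}e^{-(1-\nu)R_3^2/2}\le\Lambda\sigma^2\zeta.
\]
Now $\rho_0\le\Lambda\gamma$, and each $|Z_i|$ is stochastically smaller than $|G|$. So these points contribute at most $4N(\Lambda+N)\Lambda\sigma^2\zeta\le8\Lambda^3\sigma^2\zeta$. Adding the three cases proves \eqref{eq:clip}.

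\emph{Step 4: closing the induction.} Drop the index $n$ from $U,Z,Y,V,D,m$. Only the component along $\theta_n$ changes, so by \eqref{eq:apriori} and \eqref{eq:expand},
\[
\|u_n\|^2-\|u_{n-1}\|^2=\|Z-Y\|^2-\|Z-Y+m(Z)\|^2\le2\int(m')_-w+8\sigma^3.
\]
Recall that $(m')_-\le1$. We split the integral over three regions.

The region $\{m'\ge-\Lambda^{-6}\}$ contributes at most $\Lambda^{-6}\|D\|^2\le16\sigma^2\Lambda^{-6}$.

Next let $B=\{|t|\le R_2:m'(t)<-\Lambda^{-6}\}$. By \eqref{eq:slope} and \eqref{eq:spent}, $\gamma_1(B)\le b:=2\Lambda^{16}\sigma^2$. Its Lebesgue measure therefore satisfies $|B|\le b/\varphi(R_2)=\sqrt{2\pi}\,b\zeta/\sigma^2$. By Lemma \ref{lm:cross}, $\E|B\cap I|=\int_Bq\le\sqrt{2\pi}\,b$. Hence
\[
\int_Bw=\E\big[|D|\,|B\cap I|\big]\le\|D\|\big(|B|\,\E|B\cap I|\big)^{1/2}\le4\sqrt{2\pi}\,b\sqrt\zeta\le21\sigma^2\Lambda^{-2}.
\]

Finally consider $|t|>R_2$. Both $g(U)$ and $g(Z)$ are nondecreasing functions of $Z$, and $g(V)$ has the law of $g(Z)$. Lemma \ref{lm:known}(1) gives $\|g(U)-g(Z)\|\le\|g(U)-g(V)\|$. Using \eqref{eq:clip},
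\[
\int_{|t|>R_2}w=\E\big[|D|\,|g(Z)-g(V)|\big]\le4\sigma\cdot2\big(\Lambda^2\sigma\sqrt\zeta+2\sigma^2\big)\le9\sigma^2\Lambda^{-16}.
\]

Together these bounds give $\|u_n\|^2-\|u_{n-1}\|^2\le\sigma^2/\Lambda$, which completes the induction. As in \eqref{eq:gibbs}, the decrease of relative entropy is at most $\E[\psi(X_0)-\psi(X_n)]\le\Lambda\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}
\begin{proof}
Fix $\beta'\in(\max(\beta,0),1/3)$. With $\omega=1/(16\eps)$, set
\[
k=\lfloor\eps^{-\beta(d-1)}\rfloor,\quad N=kd,\quad\alpha=\omega^{-\beta'},\quad\nu=\alpha^4/100,\quad\Lambda=\omega^{2d}.
\]
All inequalities below hold for every $d\ge4$ once $\omega$ exceeds a constant depending only on $\beta$ and $\beta'$. In particular, $\Lambda\ge\max(N,\nu^{-d})$ and $3^dN\alpha^{d-1}\le1/20$.

Directions in one layer are orthogonal, and directions in different layers are independent. Apply Lemma \ref{lm:cap} and a union bound. With probability at least $1-1/20-1/400$, every direction makes an angle of sine at least $\alpha$ with every nonzero frequency of $h$, and of sine at least $\alpha^2$ with every other direction. On this event, assumption 2 of Proposition \ref{prop:stable} holds.

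The logarithm of each product in \eqref{eq:source} has gradient norm at most $\omega\sqrt d$ and Hessian norm at most $2\omega^2$. The Hessian of $\log h$ is a weighted mean of these Hessians plus a covariance of these gradients. Hence $|\nabla\psi|\le\omega\sqrt d$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le(d+2)\omega^2$. Also $e^\psi\le(3/2)^d$, so assumption 1 holds.

By Lemma \ref{lm:trig} and \eqref{eq:params}, both $|h_n-1|$ and $|h_n'|$ are at most $\Lambda\exp(-d\omega^2\alpha^2/4050)$. On the other hand, $\sigma^2=\exp(-14400\,d\alpha^{-4}\log\omega)$. Assumption 3 follows, because $\omega^2\alpha^6=\omega^{2-6\beta'}$ grows faster than $\log\omega$.

We conclude that $\W_1(\rho_j,\gamma)\ge2\eps\sqrt d-\sigma>\eps\sqrt d$ for all $j\le k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:logconcave}}
\begin{proof}
Set $\alpha=1/20$, $\nu=\alpha^4/100$, $N=d2^d$, $\Lambda=\nu^{-d}$ and $\sigma=\Lambda^{-36/\nu}$. Define $\omega$ by $e^{-\omega^2/800}=\sigma^2$, so that $\omega^2$ is a universal multiple of $d$ and exceeds $10^{12}$. Take
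\[
\rho_0\propto(1+a\cos\omega x_1)\,\gamma,\qquad a=1/(4\omega^2).
\]
Direct differentiation gives $|\nabla\psi|\le1$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le1/2$. This proves the curvature claim and, as $e^\psi\le2$, assumption 1.

Since $N\alpha^{d-1}\le1/20$, the preceding union bound shows that assumption 2 holds, and that all directions have sine at least $\alpha$ with the first axis, with probability at least $0.9$. Lemma \ref{lm:trig} then gives assumption 3. So the relative entropy decreases by at most $\Lambda\sigma\le\sqrt\sigma=e^{-\omega^2/3200}$.

The means of $\cos\omega x_1$ under $\rho_0$ and $\gamma$ differ by at least $a/4$. Pinsker's inequality gives $\KL(\rho_0\|\gamma)\ge a^2/32=1/(512\omega^4)$. This is at least $c/d^2$, and it exceeds $100e^{-\omega^2/3200}$.
\end{proof}

\section{Further Discussions}\label{app:discuss}
\subsection{Full Steps with a Tolerance}
Given a target accuracy $\eps$, it is natural to leave a coordinate untouched when it is already close enough to Gaussian. With $C_0$ from \eqref{eq:visible}, let $\tau=\frac12(\eps/C_0)^{d-1}$. Consider the variant that takes a full step along $\theta$ if $\KL(\rho^\theta\|\gamma_1)>\tau$, and skips $\theta$ otherwise. Its exponent is exactly $d-1$.
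\begin{proposition}
Let $\eps\le1/64$. For this variant, the expected number of layers with error above $\eps\sqrt d$ is at most $2H(C_0/\eps)^{d-1}$. Started from $\pi_\eps$, with probability at least $0.9$ it makes no update during the first $\lfloor(c/(\eps\sqrt{\log(1/\eps)}))^{d-1}\rfloor$ layers.
\end{proposition}
\begin{proof}
The relative entropy never increases, and its conditional expected decrease in layer $j$ is at least $d(\SE(\rho_j)-\tau)$. By \eqref{eq:visible}, this is at least $d\tau$ whenever the error exceeds $\eps\sqrt d$. The first claim follows.

For the second, let $\alpha=C_3\eps\sqrt{\log(1/\eps)}$ with a large universal $C_3$. If $\alpha\ge1$, the claim is empty for small $c$. Otherwise, by Lemma \ref{lm:trig} and \eqref{eq:params}, any direction with sine at least $\alpha$ to all nonzero frequencies satisfies
\[
\KL(\pi_\eps^\theta\|\gamma_1)\le4(9/4)^d\exp\big(-d\alpha^2/(720\eps)^2\big)\le\tau.
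\]
All directions in $k$ layers have this property except with probability at most $3^dkd\,\alpha^{d-1}$. For the stated $k$ and small $c$, this is at most $0.1$.
\end{proof}

\end{document}
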